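# Nearly Optimal Alternating Direction Methods with Prescribed Parameters for Complementarity Problems with Stieltjes Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact alternating direction methods are considered for complementarity problems with a symmetric positive definite matrix $A$. Their linear inner solver, penalty and scaling may change at every step and depend on $A$, but not on the other data or the iterates. Let $\eta$ be the largest eigenvalue of $A^{-1}$ scaled to unit diagonal. It is shown that every such method needs, in the worst case, at least $\sqrt{\eta/18}$ steps to reach relative accuracy $1/4$. For Stieltjes matrices, a new method attains this bound up to a logarithmic factor. Its linear rate is global and persists under monotone diagonal nonlinear terms with slopes at most $\lambda_{\min}(A)$. For the five-point Laplacian, the optimal worst-case count at this accuracy has exact order $h^{-1}|\ln h|^{-1/2}$.

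**AMS subject classifications:** 90C33, 65F10, 65K15, 65Y20

**Key words:** Alternating direction method, complementarity problem, Stieltjes matrix, iteration complexity, lower bound.

## 1. Introduction

Complementarity problems describe contact, obstacles and other one-sided constraints [6]. After discretisation, a single large matrix $A$ often has to be used with many right-hand sides, and the set on which the constraint is active is not known in advance.

Alternating direction methods (ADMs) and modulus-based methods [2] suit this situation, since they alternate between linear algebra with $A$ and a projection on the nonnegative cone. Inexact ADMs for free boundary problems were developed in [11, 22]. He, Zheng and Vong [12] introduced a direct version (DADM) and two SSOR versions (SADM and MSADM). These contain a penalty $\beta$ and a positive diagonal matrix $\Lambda$, which is taken to be scalar there. In their free boundary example, DADM takes three steps on each of three meshes, while the SSOR versions take 636, 1329 and 2776. However, the solutions of their examples are strictly positive, so the constraint is inactive.

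This suggests the following question. *For a given matrix $A$, how few steps suffice for all right-hand sides, if the inner solver, $\beta$ and $\Lambda$ are chosen in the best way and may change from step to step?*

For constant parameters and exact solves, the tight order is the square root of the condition number of $\Lambda^{-1}A\Lambda^{-1}$, cf. Giselsson and Boyd [9] and Ghadimi *et al.* [8]. Convergence with variable penalties is studied in [3, 13], without a better worst-case order. Lower bounds for methods using proximal maps, such as [21], let an adversary choose the objective, and so say nothing about a given $A$. Krylov acceleration [23] and multigrid methods for variational inequalities [15] fall outside the class considered here.

Write $G=A^{-1}$ and

$$R=\Big(G_{ij}\big/\sqrt{G_{ii}G_{jj}}\Big),\qquad \eta=\lambda_{\max}(R),\qquad \varrho=\max_i A_{ii}G_{ii}. \tag{1.1}$$

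Then $1\le\eta\le n$ and $\varrho\ge1$. We prove the following results for methods whose coefficients depend only on $A$ and the step number.

- For every symmetric positive definite $A$, at least $\sqrt{\eta/18}$ steps are needed to reach relative accuracy $1/4$ for all right-hand sides and complementary starting pairs.
- For every Stieltjes matrix, an anchored version of DADM reaches accuracy $\varepsilon\le1/4$ in $O(\sqrt\eta\,\ln(2\varrho)\ln(1/\varepsilon))$ steps. The estimate is global, needs no strict complementarity, and covers the nonlinear terms allowed in [12, Theorem 3.1].
- For the model Laplacians, the factor $\ln(2\varrho)$ can be removed. At accuracy $1/4$, the optimal orders in one, two and three dimensions are $h^{-1/2}$, $h^{-1}|\ln h|^{-1/2}$ and $h^{-1}$. With constant parameters, DADM has order $h^{-1}$ in all three cases.

The lower bound adapts the polynomial method of Nisan and Szegedy [14]. It also uses the idea that many small obstacles act like a potential [17]. The algorithm combines anchoring [10], the proximal method of multipliers [18] and parameter cycles [16]. Its analysis uses a bound on scaled projections of the Stewart–Todd type [19, 20]. A related quantity governs a first-order method for linear programming in [5].

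Section 2 defines the class of methods and the new algorithm. Section 3 proves the upper and lower bounds, Section 4 evaluates them for difference operators, and Section 5 lists what remains open.

## 2. Prescribed Schemes and an Anchored ADM

We seek $u\in\mathbb R^n$ such that

$$u\ge0,\qquad F(u):=Au+\phi(u)\ge0,\qquad u^TF(u)=0, \tag{2.1}$$

where $A$ is symmetric positive definite and each $\phi_i$ is a differentiable nondecreasing function of $u_i$. The unique solution is denoted by $u^*$, and $p^*=F(u^*)$. The problem is linear if $\phi$ is a constant vector $b$.

The matrix $A$ is a *Stieltjes matrix* if its off-diagonal entries are nonpositive, in which case $G$ is entrywise nonnegative. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^TAv$, and $\kappa(\cdot)$ for the spectral condition number.

A pair $(w,p)$ is *complementary* if $w,p\ge0$ and $w^Tp=0$. All methods start from such a pair, for instance $(0,0)$. Errors are compared with the initial residual

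$$r_0=\|F(w^{(0)})-p^{(0)}\|_{G}.$$

Put $p=\Lambda\lambda$, where $\lambda$ is the multiplier in [12]. One step of DADM is the map $\mathcal D_\beta:(u,w,p)\mapsto(u^+,w^+,p^+)$ given by

$$
\begin{aligned}
(A+\beta\Lambda^2)u^+&=p+\beta\Lambda^2w-\phi(u),\\
w^+&=(u^+-\beta^{-1}\Lambda^{-2}p)_+,\\
p^+&=p+\beta\Lambda^2(w^+-u^+).
\end{aligned}\tag{2.2}
$$

The substitution $(u,w,p)\to(\Lambda u,\Lambda w,\Lambda^{-1}p)$ replaces $A$ by $A_\Lambda=\Lambda^{-1}A\Lambda^{-1}$ and $\Lambda$ by $I$. It preserves $r_0$ and $\|u-u^*\|_A$. For $\Lambda=I$, (2.2) holds if and only if $(w^+,p^+)$ is complementary and

$$Au^++\phi(u)=p^++\beta(w-w^+),\qquad u^+=w^++\beta^{-1}(p-p^+). \tag{2.3}$$

For the lower bound it is enough to consider linear problems.

**Definition 2.1.** A *prescribed scheme of length $N$* computes vectors in $\mathbb R^n$,

$$x^{(k)}=\mathcal L_k\big(b,w^{(0)},p^{(0)},x^{(1)}_+,\dots,x^{(k-1)}_+\big),\qquad k=1,\dots,N+1,$$

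and returns $\tilde u=x^{(N+1)}$. The maps $\mathcal L_k$ are linear and may depend on $A$ in any way. We require that, if $r_0=0$, then $x^{(1)},\dots,x^{(N)}$ have the same componentwise signs as $w^{(0)}-p^{(0)}$.

The scheme has *accuracy* $\varepsilon$ if $\|\tilde u-u^*\|_A\le\varepsilon r_0$ for every $b$ and every complementary starting pair. The least length of such a scheme is denoted by $N(A,\varepsilon)$.

DADM, SADM, MSADM and the method of [11], started with $u^{(0)}=w^{(0)}$, are prescribed schemes. Indeed, at the solution the projected vector is $u^*-\beta^{-1}\Lambda^{-2}p^*$, which has the required signs. This remains true with step-dependent parameters (carrying $p$ from step to step), with any consistent linear inner iteration, and with momentum or averaging. The modulus-based methods tested in [12] also belong to the class.

To define the new method, set

$$\chi(A)=\sup\big\{\|(A+D)^{-1}D\|:\ D\succeq0\text{ diagonal}\big\}.$$

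Choose $\Lambda$, a number $a>0$ and numbers $\chi_0,\chi_1,\dots$ such that

$$A_\Lambda\succeq aI,\qquad 0\le\phi_i'\le2a\Lambda_{ii}^2,\qquad \chi_j\ge\chi(A_\Lambda+2^jaI),\qquad \tfrac12\chi_j\le\chi_{j+1}\le\chi_j. \tag{2.4}$$

With $\gamma=10^{-3}$, let

$$\theta_j=\frac{\gamma}{\chi_j},\qquad \sigma_j=32\cdot8^ja,\qquad \beta_j=\frac{\sigma_j}{\theta_j},\qquad \tau_j=\frac{\beta_j}{\theta_j},\qquad m_j=\Big\lceil\frac{14}{\theta_j}\Big\rceil. \tag{2.5}$$

Then $2\le\tau_{j+1}/\tau_j\le8$. Let $J\ge0$ be the first index with $\tau_J\ge\|A_\Lambda\|+2a$.

---

**Algorithm 2.1** Anchored ADM (AADM)

**Input:** the parameters (2.5) and a complementary pair $(w,p)$.

**While** not converged, **do** the following cycle:

1. For $j=0,1,\dots,J,J-1,\dots,0$, perform one *stage*. Set $\bar w=w$, $\bar p=p$, $u=w$, and repeat $m_j$ times
$$(u,w,p)\leftarrow\mathcal D_{\beta_j}\big(u,\ (1-\theta_j)w+\theta_j\bar w,\ (1-\theta_j)p+\theta_j\bar p\big).$$
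2. Let $\tilde u$ be the mean of the $m_0$ vectors $u$ computed in the last stage.

**End While**

---

A cycle consists of $O(\chi_0+\dots+\chi_J)$ steps of DADM and uses $J+1$ system matrices. For linear problems, any fixed number of cycles is a prescribed scheme.

## 3. Convergence and Optimality

We start with the properties of $\chi$.

**Lemma 3.1.** *Let $A$ be symmetric positive definite and $s\ge0$.*

(a) *We have $1\le\chi(A+sI)\le\chi(A)\le\sqrt{\kappa(A)}$. Passing to a principal submatrix does not increase $\chi$.*

(b) *If $A$ is a Stieltjes matrix, then $\chi(A)^2\le\|G\|/\min_iG_{ii}$.*

(c) *Let $B=A+D_0$ with $D_0\succeq sI$ diagonal, and let $\chi\ge\chi(A+sI)$. Suppose that $Bv=y+f$ and $(v_i-g_i)y_i\le0$ for all $i$. Then*
$$\|v\|\le\chi\|g\|+\|B^{-1}\|\,\|f\|.$$
*If $g=0$, then also $\|y\|\le\chi\|f\|$.*

*Proof.* If $0\preceq W\preceq D$ are diagonal, then $W$ is $D$ times a diagonal contraction. Hence

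$$\|(A+D)^{-1}W\|\le\chi(A). \tag{3.1}$$

(a) The first inequality follows by taking $D=tI$ with $t\to\infty$, and the second from (3.1). The matrix $(A+D)^{-1}D=I-(A+D)^{-1}A$ is self-adjoint in the $A$-inner product with spectrum in $[0,1]$, which gives the third. For a principal submatrix, let the remaining entries of $D$ tend to infinity and take the corresponding diagonal block of $(A+D)^{-1}D$.

(b) The matrix $D(A+D)^{-1}$ is nonnegative, so its norm is attained at some $f\ge0$. Put $v=(A+D)^{-1}f$ and $y=Dv\ge0$. Then $y^TGy=y^TGf-v^TDv\le y^TGf$, so $\|y\|_G\le\|f\|_G$. Since $G$ and $y$ are nonnegative,

$$\min_iG_{ii}\,\|y\|^2\le y^TGy\le\|G\|\,\|f\|^2.$$

(c) Replacing $(v,f)$ by $(v-ty,f-tBy)$ and letting $t\downarrow0$ afterwards, we may assume that $y=-W(v-g)$ with $W\succeq0$ diagonal. Then $v=(B+W)^{-1}(Wg+f)$. If $g=0$, then $y=-W(B+W)^{-1}f$. Both estimates follow from (3.1) applied to $A+sI$. □

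The next proof shows that a stage acts almost like two independent proximal steps, one for the primal and one for the dual problem. Level $0$ reduces the primal error, level $J$ reduces the dual error, and the levels between them undo little of either gain.

**Theorem 3.1.** *Let $A$ be symmetric positive definite and let (2.4) hold. Then, for every complementary starting pair, the output of Algorithm 2.1 after $t\ge1$ cycles satisfies*

$$\|\tilde u-u^*\|_A\le24\,(0.99)^t\,r_0.$$

*Proof.* We may take $\Lambda=I$. Consider a stage at level $j$ and omit this index from the parameters. For pairs $z=(w,p)$, put

$$|z|^2=\sigma\|w\|^2+\tau^{-1}\|p\|^2.$$

Let $\bar z=(\bar w,\bar p)$ be the input of the stage and $z^+$ its output.

*Step 1. The limit of a stage.* The equation

$$F(\hat u)-(\bar p-\tau\hat u)_++\sigma(\hat u-\bar p/\tau)_+=\sigma\bar w$$

has a unique solution, because its left-hand side is the gradient of a strongly convex function. Put $\hat w=(\hat u-\bar p/\tau)_+$ and $\hat p=(\bar p-\tau\hat u)_+$. The pair $\hat z=(\hat w,\hat p)$ is complementary, and

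$$F(\hat u)=\hat p+f,\qquad \hat u=\hat w+g,\qquad f:=\sigma(\bar w-\hat w),\qquad g:=\tau^{-1}(\bar p-\hat p). \tag{3.2}$$

By (2.3), $(\hat u,\hat w,\hat p)$ is a fixed point of the inner iteration. Let $\hat\delta=|\bar z-\hat z|$, so that $\|f\|\le\sqrt\sigma\,\hat\delta$ and $\|g\|\le\hat\delta/\sqrt\tau$.

Let $e_u^{(k)},e_w^{(k)},e_p^{(k)}$ be the deviations of the inner iterates from this fixed point, and set

$$E_k=\beta\|e_w^{(k)}\|^2+\beta^{-1}\|e_p^{(k)}\|^2.$$

Thus $\theta E_0=\hat\delta^2$. With $\xi_w=(1-\theta)e_w^{(k)}-e_w^{(k+1)}$ and $\xi_p=(1-\theta)e_p^{(k)}-e_p^{(k+1)}$, the relations (2.3) give

$$Ae_u^{(k+1)}+\phi(u^{(k)})-\phi(\hat u)=e_p^{(k+1)}+\beta\xi_w,\qquad e_u^{(k+1)}=e_w^{(k+1)}+\beta^{-1}\xi_p.$$

Take the inner product of these two equations. Complementarity gives $\langle e_w^{(k+1)},e_p^{(k+1)}\rangle\le0$, and $2\langle\xi_w,\xi_p\rangle\le\beta\|\xi_w\|^2+\beta^{-1}\|\xi_p\|^2$. Therefore

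$$E_{k+1}+2\|e_u^{(k+1)}\|_A^2\le(1-\theta)^2E_k-2\big\langle\phi(u^{(k)})-\phi(\hat u),\,e_u^{(k+1)}\big\rangle. \tag{3.3}$$

We claim that

$$E_k\le(1-\theta)^kE_0,\qquad \beta\|e_u^{(k)}\|^2\le4(1-\theta)^kE_0.$$

This holds for $k=0$, since $e_u^{(0)}=e_w^{(0)}-g$. Assume it holds for $k$. The Lipschitz constant of $\phi$ is at most $2a\le\theta\beta/16$, so the first equation in (2.2) yields

$$\sqrt\beta\,\|e_u^{(k+1)}\|\le\sqrt{2E_k}+\tfrac{\theta}{16}\sqrt\beta\,\|e_u^{(k)}\|\le2(1-\theta)^{(k+1)/2}\sqrt{E_0}.$$

The last term in (3.3) is then at most $\theta(1-\theta)^{k+1}E_0$, which completes the induction.

Summing (3.3) also gives $\sum_{k=1}^m\|e_u^{(k)}\|_A^2\le E_0$. Since $m\theta\ge14$ and $e^{-7}<\gamma$, we obtain

$$|z^+-\hat z|\le\gamma\hat\delta,\qquad \frac1m\sum_{k=1}^m\|e_u^{(k)}\|_A^2\le\hat\delta^2. \tag{3.4}$$

*Step 2. Two independent proximal steps.* Let $S$ be a convex function with $\nabla S=F$, and let $S^*$ be its conjugate. For $w,p\ge0$, define

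$$P(w)=S(w)-S(u^*),\qquad Q(p)=S^*(p)+S(u^*).$$

Then $P(u^*)=Q(p^*)=0$. The inequality

$$S(v)\ge S(u)+F(u)^T(v-u)+\tfrac12\|v-u\|_A^2$$

shows that, for $w\ge0$ and $F(u)\ge0$,

$$P(w)\ge\tfrac12\|w-u^*\|_A^2,\qquad Q(F(u))\ge\tfrac12\|u-u^*\|_A^2,\qquad P(w^{(0)})+Q(p^{(0)})\le\tfrac12r_0^2. \tag{3.5}$$

The functions $P$ and $Q$ are strongly convex with moduli $a$ and $1/(\|A\|+2a)$, respectively. Set

$$V^P=\min_{w\ge0}\Big\{P(w)+\frac\sigma2\|w-\bar w\|^2\Big\},\qquad V^Q=\min_{p\ge0}\Big\{Q(p)+\frac1{2\tau}\|p-\bar p\|^2\Big\}.$$

Let $z^\circ=(w^\circ,p^\circ)$ be the pair of minimisers, $V=V^P+V^Q$ and $\delta=|\bar z-z^\circ|$. Put $s=2^ja\le\sigma$. Below, $D_\phi\succeq0$ denotes a diagonal matrix of divided differences of $\phi$.

The primal minimiser satisfies $F(w^\circ)=p'+\sigma(\bar w-w^\circ)$ with $(w^\circ,p')$ complementary. By (3.2), the vectors $v=\hat u-w^\circ$ and $y=\hat p-p'$ satisfy

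$$(A+D_\phi+\sigma I)v=y+\sigma g,\qquad (v_i-g_i)y_i\le0.$$

Lemma 3.1(c) gives $\|v\|\le2\chi_j\|g\|$. Since $\chi_j\sqrt{\sigma/\tau}=\gamma$, it follows that

$$\sqrt\sigma\,\|\hat u-w^\circ\|\le2\gamma\hat\delta,\qquad \sqrt\sigma\,\|\hat w-w^\circ\|\le3\gamma\hat\delta. \tag{3.6}$$

The dual minimiser satisfies $p^\circ=(\bar p-\tau u^\circ)_+$, where $u^\circ=F^{-1}(p^\circ)$. Now let $v=\hat u-u^\circ$ and $y=\hat p-p^\circ$. Then

$$(A+D_\phi)v=y+f,\qquad v_iy_i\le0. \tag{3.7}$$

Adding $sv$ to both sides of the equation and using Lemma 3.1(c), we get $\|y\|\le\chi_j(\|f\|+s\|v\|)$. By (3.5) and (3.6),

$$\|v\|\le\|\hat u-w^\circ\|+\|w^\circ-u^*\|+\|u^*-u^\circ\|\le\frac{2\gamma\hat\delta}{\sqrt\sigma}+2\sqrt{V/a}.$$

As $2s/\sqrt{a\sigma}\le2^{-j/2}$, we find $\|y\|/\sqrt\tau\le\gamma\big(2\hat\delta+\sqrt{2^{-j}V}\big)$. Together with (3.6), this gives

$$|\hat z-z^\circ|\le\gamma\big(5\hat\delta+\sqrt{2^{-j}V}\big).$$

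Using $\hat\delta\le\delta+|\hat z-z^\circ|$ and (3.4), we conclude that

$$\hat\delta\le2\delta+2\gamma\sqrt{2^{-j}V},\qquad |z^+-z^\circ|\le\gamma\big(12\delta+3\sqrt{2^{-j}V}\big). \tag{3.8}$$

*Step 3. One cycle.* Number the stages by $\ell=1,\dots,L=2J+1$, and let $j_\ell$ be their levels. The index $L+1$ refers to the first stage of the next cycle.

From one stage to the next, $\sigma$ and $1/\tau$ grow by a factor of at most $8$. Using $z^\circ_\ell$ as a trial point in the next minimisation gives

$$V^P_{\ell+1}\le P(w_\ell^\circ)+\epsilon^P_\ell,\qquad V^Q_{\ell+1}\le Q(p_\ell^\circ)+\epsilon^Q_\ell, \tag{3.9}$$

where $\epsilon^P_\ell,\epsilon^Q_\ell\ge0$ and, by (3.8),

$$\epsilon_\ell:=\epsilon^P_\ell+\epsilon^Q_\ell=4|z_\ell^+-z_\ell^\circ|^2\le612\gamma^2\big(\delta_\ell^2+2^{-j_\ell}V_\ell\big).$$

In particular, $V_{\ell+1}\le V_\ell-\frac12\delta_\ell^2+\epsilon_\ell$. Since $\sum_\ell2^{-j_\ell}\le4$, we have $V_\ell\le2V_1$ throughout the cycle. With $X=\sum_\ell\delta_\ell^2$ and $\Delta=\sum_\ell\epsilon_\ell$,

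$$X\le2(V_1-V_{L+1}+\Delta),\qquad \Delta\le612\gamma^2(X+8V_1). \tag{3.10}$$

These inequalities imply $\Delta\le0.01V_1$.

A $\mu$-strongly convex function with minimum zero is at most $\|\xi\|^2/(2\mu)$ at a point where $\xi$ is a subgradient. Apply this to $P$ and $Q$ restricted to the nonnegative cone. It gives

$$P(w^\circ)\le16\sigma\|\bar w-w^\circ\|^2\ \text{ in the last stage},\qquad Q(p^\circ)\le\frac{\|\bar p-p^\circ\|^2}{2\tau}\ \text{ at level }J.$$

By (3.9), after level $J$ the quantity $V^Q$ can grow only by the terms $\epsilon^Q_\ell$. Hence $V_{L+1}\le16X+\Delta$. Combining this with (3.10), we arrive at

$$V_{L+1}\le\tfrac{32}{33}V_1+\Delta\le0.98\,V_1.$$

*Step 4. The output.* By (3.5) and Step 3, the last stage of cycle $t$ has $V\le(0.98)^{t-1}r_0^2$. In this stage, (3.7) gives $\|\hat u-u^\circ\|_A\le\|f\|/\sqrt a\le6\hat\delta$, and (3.8) gives $\hat\delta\le3\sqrt V$. By (3.4) and (3.5),

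$$\|\tilde u-u^*\|_A\le\hat\delta+6\hat\delta+\sqrt{2V}\le23\sqrt V\le24\,(0.99)^tr_0.\qquad\square$$

For Stieltjes matrices, a suitable $\Lambda$ can be read off the diagonal of $A^{-1}$.

**Theorem 3.2.** *Let $A$ be a Stieltjes matrix, $0\le\phi_i'\le d$ and $A\succeq dI$. Then (2.4) holds with*

$$\Lambda_{ii}^2=\frac1{G_{ii}}+\eta d,\qquad a=\frac1{2\eta},\qquad \chi_j=\sqrt{2\eta}.$$

*A cycle of Algorithm 2.1 then has at most $c\sqrt\eta\,\ln(2\varrho)$ steps, where $c$ is an absolute constant.*

*Proof.* By (1.1), $G\preceq\eta\operatorname{diag}(G)$, so $\operatorname{diag}(G)^{-1}\preceq\eta A$. Hence $\Lambda^2\preceq2\eta A$, that is, $A_\Lambda\succeq aI$. Moreover, $d\le2a\Lambda_{ii}^2$.

The inverse of the Stieltjes matrix $A_\Lambda$ has norm at most $2\eta$ and diagonal entries at least $1$. Lemma 3.1(a),(b) therefore give the condition on $\chi_j$.

Finally, if $v'$ is the vector of absolute values of $v$, then

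$$v^TAv\le2v^T\operatorname{diag}(A)v-v'^TAv'\le2v^T\operatorname{diag}(A)v.$$

Thus $\|A_\Lambda\|+2a\le3\varrho$. Since $\tau_j=32\cdot8^j/\gamma^2$, we have $J\le\lceil\log_8\varrho\rceil$. □

We turn to the lower bound. For a nonempty index set $K$, put

$$\eta_K=\lambda_{\max}(R_{KK}),\qquad \zeta_K=\frac1{\eta_K}\max_{i\in K}\sum_{j\in K\setminus\{i\}}R_{ij}^2.$$

**Theorem 3.3.** *Let $A$ be symmetric positive definite, and let a prescribed scheme of length $N$ have accuracy $\varepsilon\le1/4$. Then $N\ge\sqrt{\eta/18}$. If $A$ is a Stieltjes matrix, then for every $K$ with $\eta_K>1$ we also have*

$$\varepsilon+\sqrt{\zeta_K}\ \ge\ \frac12\left(\frac{\sqrt{\eta_K}-1}{\sqrt{\eta_K}+1}\right)^N. \tag{3.11}$$

*Proof.* Diagonal scaling maps prescribed schemes to prescribed schemes of the same length and accuracy. We may therefore assume that $G=R$.

*Step 1. The output is a polynomial in the contact set.* For $q\in\{0,1\}^n$, let $Z=\{i:q_i=1\}$ and let $Y$ be its complement. Denote by $G_q$ the matrix $A_{YY}^{-1}$ extended by zeros. Given $f\in\mathbb R^n$, run the scheme with

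$$w^{(0)}=\mathbf 1-q,\qquad p^{(0)}=q,\qquad b=q-A(\mathbf 1-q)-sf.$$

For small $s>0$, the solution is $u^*=\mathbf 1-q+sG_qf$, and $r_0=s\|f\|_G$.

For $s=0$, the output is $\mathbf 1-q$, and each of $x^{(1)},\dots,x^{(N)}$ is positive on $Y$ and negative on $Z$. By continuity, these signs persist for small $s$. Each projection then acts as multiplication by $I-\operatorname{diag}(q)$.

By induction on $k$, the coefficient of $s$ in $x^{(k)}$ is a polynomial in $q$ of degree at most $k-1$. Thus $\tilde u=\mathbf 1-q+sT(q)f$, where the entries of $T(q)$ are polynomials of degree at most $N$. The accuracy assumption yields

$$|f^TT(q)f-f^TG_qf|\le\varepsilon\,f^TGf\qquad\text{for all }q\in\{0,1\}^n. \tag{3.12}$$

*Step 2. Random contact sets.* Let $f$ be a unit eigenvector of $R_{KK}$ for $\eta_K$, extended by zeros. Put $q_i=0$ outside $K$. For $i\in K$, let the $q_i$ be independent and equal to $1$ with probability $t$. Define

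$$\pi(t)=\frac{\mathbb E\,f^TT(q)f}{\eta_K},\qquad \psi(t)=\frac{\mathbb E\,f^TG_qf}{\eta_K},\qquad \psi_0(t)=\frac{1-t}{1-t+t\eta_K}.$$

A monomial in $r$ distinct variables $q_i$, $i\in K$, has expectation $t^r$. Hence $\pi$ is a polynomial of degree at most $N$, and $|\pi-\psi|\le\varepsilon$ on $[0,1]$ by (3.12). Also $\psi\ge0$ and $\psi(0)=1$.

The vector $y=f-AG_qf$ is supported on $Z$ and satisfies $(Gy)_Z=(Gf)_Z$. Moreover, $f^TG_qf=\eta_K-y^TGf$. We compare $y$ with the vector $\tilde y$ defined by

$$\tilde y_i=\alpha q_if_i,\qquad \alpha=\frac{\eta_K}{1-t+t\eta_K}.$$

Note that $\alpha t=1-\psi_0(t)\le1$. Let $r=\operatorname{diag}(q)\,G(f-\tilde y)$. For $i\in Z$, the eigenvalue equation gives

$$r_i=-\alpha\sum_{j\in K\setminus\{i\}}R_{ij}f_j\,(q_j-t).$$

By independence,

$$\mathbb E\,\tilde y^Tr=0,\qquad \mathbb E\|r\|^2\le\alpha^2t^2\sum_{j\in K}f_j^2\sum_{i\in K\setminus\{j\}}R_{ij}^2\le\zeta_K\eta_K.$$

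Since $y^TGf-\tilde y^TGf=y^Tr$ and $\mathbb E\,\tilde y^TGf=\alpha t\eta_K$, we obtain

$$\eta_K(\psi_0-\psi)=\mathbb E\,y^Tr=\mathbb E\,(y-\tilde y)^Tr=\mathbb E\|y-\tilde y\|_G^2\ge0. \tag{3.13}$$

*Step 3. General matrices.* Take $K=\{1,\dots,n\}$ and $t_0=3/(\eta+3)$. Then $\psi(t_0)\le\psi_0(t_0)=1/4$, so $\pi(0)-\pi(t_0)\ge1/4$. The values of $\pi$ on $[0,1]$ lie in $[-1/4,5/4]$.

Markov's inequality [4] states that $\max|\pi'|\le N^2(\max\pi-\min\pi)$ on $[0,1]$. Hence $(\eta+3)/12\le3N^2/2$, which proves the first claim.

*Step 4. Stieltjes matrices.* Since $R_{KK}$ is nonnegative, we may choose $f\ge0$. Then $y_Z=f_Z-A_{ZY}A_{YY}^{-1}f_Y\ge0$. As $G$ is nonnegative with unit diagonal,

$$\|y\|^2\le y^TGy=y^TGf\le\eta_K.$$

The Cauchy–Schwarz inequality in (3.13) gives $0\le\psi_0-\psi\le\sqrt{\zeta_K}$. Therefore $|\pi-\psi_0|\le\varepsilon+\sqrt{\zeta_K}$ on $[0,1]$.

By Chebyshev's formula [1], for $x_0>1$ the best uniform approximation of $1/(x_0-x)$ on $[-1,1]$ by polynomials of degree at most $N$ has error

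$$\big(x_0-\sqrt{x_0^2-1}\big)^N\big/(x_0^2-1).$$

With $x=1-2t$ and $x_0=(\eta_K+1)/(\eta_K-1)$, we have

$$\psi_0=-\frac1{\eta_K-1}+\frac{x_0^2-1}{2(x_0-x)},\qquad x_0-\sqrt{x_0^2-1}=\frac{\sqrt{\eta_K}-1}{\sqrt{\eta_K}+1}.$$

This proves (3.11). □

Theorems 3.1–3.3, with $d=0$, answer the question of Section 1 for Stieltjes matrices, up to a logarithmic factor at fixed accuracy.

**Corollary 3.1.** *There is an absolute constant $c$ such that, for every Stieltjes matrix $A$ and $0<\varepsilon\le1/4$,*

$$\sqrt{\eta/18}\ \le\ N(A,\varepsilon)\ \le\ c\sqrt\eta\,\ln(2\varrho)\,\ln(1/\varepsilon).$$

## 4. Examples

All counts in this section are derived analytically. We first express the known behaviour of DADM with constant parameters [9] in our error measure. Let the problem be linear, and let the output be a convex combination of the iterates. Denote the extreme eigenvalues of $A_\Lambda$ by $\mu_1\le\mu_n$, and put $\kappa=\mu_n/\mu_1$.

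If $u^*>0$, a small error along the first eigenvector is multiplied at each step by $\beta/(\beta+\mu_1)$. If $p^*>0$, a small error along the last eigenvector is multiplied by $\mu_n/(\beta+\mu_n)$. One of these factors is at least $1-\kappa^{-1/2}$, so accuracy $1/4$ requires at least $\frac34\sqrt\kappa$ steps.

Conversely, take $\beta=\sqrt{\mu_1\mu_n}$ and use (3.3) with $\theta=0$ and the solution as fixed point. Then $E_0\le\sqrt\kappa\,r_0^2$, so the mean of $\lceil8\sqrt\kappa\rceil$ iterates has accuracy $1/4$.

To treat all $\Lambda$ at once, we use an observation going back to [7]. If $\check v$ is obtained from $v\ne0$ by changing signs, then $\|\Lambda\check v\|=\|\Lambda v\|$, and hence

$$\kappa(A_\Lambda)\ge\check v^TA\check v\big/v^TAv. \tag{4.1}$$

Below, $1/h$ is a sufficiently large integer, $c$ denotes various positive absolute constants, and $\asymp$ means equality up to such constants.

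**Example 4.1** (cf. [12, Example 4.2])**.** Let $A$ be the $(2\nu+1)$-point Dirichlet Laplacian on $(0,1)^\nu$ with mesh size $h$. For $\nu=1,2,3$, respectively, put

$$\omega=h^{-1/2},\quad h^{-1}|\ln h|^{-1/2},\quad h^{-1},\qquad\qquad \varepsilon_h=\tfrac14,\quad |\ln h|^{-1},\quad h.$$

We show that

$$N(A,\varepsilon)\asymp\omega\ln(1/\varepsilon)\qquad\text{for }\varepsilon_h\le\varepsilon\le1/4. \tag{4.2}$$

For the upper bound, we claim that

$$\chi(A+sI)^2\le c\max\{1,\omega^2s^{-1/2}\},\qquad s\ge1. \tag{4.3}$$

Lemma 3.1(a) gives $\chi(A+sI)^2\le1+4\nu h^{-2}/s$. This proves (4.3) for $\nu=3$, for $\nu=2$ with $s>h^{-1}$, and for $\nu=1$ with $s>h^{-2}$.

In the remaining cases, regard $A$ as a principal submatrix of the periodic Laplacian $A_{\rm per}$. Its eigenvalues are indexed by $k\in\{0,\dots,1/h-1\}^\nu$ and are at most $4\pi^2|k|^2$. The inverse of the Stieltjes matrix $A_{\rm per}+sI$ has constant diagonal and norm $1/s$. By Lemma 3.1(a),(b),

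$$\chi(A+sI)^{-2}\ge h^\nu\sum_k\frac{s}{s+4\pi^2|k|^2}.$$

For $\nu=1$, the terms with $k<\sqrt s$ contribute at least $ch\sqrt s$. For $\nu=2$, those with $h^{-1/2}\le|k|<h^{-1}$ contribute at least $ch^2s|\ln h|$. This proves (4.3).

We can now take $\Lambda=I$, $a=\lambda_{\min}(A)\ge4$ and $\chi_j=c\max\{1,\omega2^{-j/4}\}$ in (2.4). Since $J=O(|\ln h|)$, a cycle has $O(\omega)$ steps. Theorem 3.1 gives the upper bound in (4.2) for all $\varepsilon\le1/4$. The same count holds for nonlinear terms with $0\le\phi_i'\le2\lambda_{\min}(A)$, including $u-\sin u+b$ from [12].

For the lower bound, use the orthonormal eigenvectors $(2h)^{\nu/2}\prod_l\sin(\pi k_lx_l)$, $k\in\{1,\dots,1/h-1\}^\nu$. Their eigenvalues lie between $4|k|^2$ and $\pi^2|k|^2$. Let $K$ consist of the nodes in $[1/4,3/4]^\nu$. For $x\in[1/4,3/4]$ and every integer $l$,

$$\sin^2(\pi lx)+\sin^2(\pi(l+1)x)\ge1-1/\sqrt2.$$

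Grouping neighbouring frequencies, we find for $i\in K$ that

$$G_{ii}\asymp h^\nu\sum_k|k|^{-2}\asymp\omega^{-2},\qquad \sum_jG_{ij}^2\le ch^\nu\sum_k|k|^{-4}\le ch^\nu.$$

The first eigenvector has a fixed part of its norm on $K$, so $\|G_{KK}\|\asymp1$. Consequently,

$$\eta\ge\eta_K\asymp\omega^2,\qquad \zeta_K\le c\,\omega^2h^\nu\le c\,\varepsilon_h.$$

The first part of Theorem 3.3 gives $N\ge c\omega$. This suffices when $\varepsilon$ is above an absolute constant. For smaller $\varepsilon\ge\varepsilon_h$, the left-hand side of (3.11) is at most $c\sqrt\varepsilon$, and taking logarithms gives $N\ge c\omega\ln(1/\varepsilon)$. This proves (4.2).

Finally, the last eigenvector is the first one with chequerboard signs. By (4.1), $\kappa(A_\Lambda)\ge\kappa(A)\asymp h^{-2}$ for every $\Lambda$. Table 1 collects the results.

Table 1: Example 4.1. Order of the worst-case number of steps for accuracy $1/4$.

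| Method | $\nu=1$ | $\nu=2$ | $\nu=3$ |
|---|---|---|---|
| DADM, best constant $\beta$ and $\Lambda$ | $h^{-1}$ | $h^{-1}$ | $h^{-1}$ |
| AADM | $h^{-1/2}$ | $h^{-1}\lvert\ln h\rvert^{-1/2}$ | $h^{-1}$ |
| Lower bound for all prescribed schemes | $h^{-1/2}$ | $h^{-1}\lvert\ln h\rvert^{-1/2}$ | $h^{-1}$ |

**Example 4.2.** On the two-dimensional grid, let

$$v^TAv=h^{-2}\sum_{\{i,j\}}k_{ij}(v_i-v_j)^2,\qquad 1\le k_{ij}\le M,$$

where the sum runs over the grid edges and $v$ vanishes on the boundary. Then $\eta\le n<h^{-2}$. Comparison with the sine expansion above gives $G_{ii}\le ch^2|\ln h|$ at all nodes, so $\varrho\le cM|\ln h|$. By Theorems 3.1 and 3.2, AADM reaches accuracy $1/4$ in

$$O\big(h^{-1}\ln(2M|\ln h|)\big)$$

steps, however the coefficients are arranged.

Now let $k_{ij}=M$ on the edges in $[1/4,3/4]^2$ and $k_{ij}=1$ elsewhere. Take $v(x)=\min\{1,4\operatorname{dist}(x,\partial(0,1)^2)\}$, and let $\check v$ be $v$ with chequerboard signs. Then $v^TAv\le ch^{-2}$ and $\check v^TA\check v\ge cMh^{-4}$. By (4.1), DADM needs at least $ch^{-1}\sqrt M$ steps for every constant choice of $\beta$ and $\Lambda$. The dependence on the contrast is thus reduced from $\sqrt M$ to at most $\ln M$.

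## 5. Conclusions

For a Stieltjes matrix, the best worst-case iteration count of prescribed schemes at fixed accuracy is $\sqrt\eta$, up to constants and a factor $\ln(2\varrho)$. For the model Laplacians its exact order is found. In particular, no prescribed choice of inner solver or parameters makes the methods of [12] mesh-independent for all right-hand sides and starting pairs.

The lower bound uses scattered contact sets and adversarial starting pairs. It does not cover parameters tuned to an individual right-hand side or adapted to the iterates. The constants in Algorithm 2.1 are large and unoptimised, the cost of computing its parameters is not counted, and no practical speed-up is claimed. It remains open whether $\ln(2\varrho)$ can be removed for all Stieltjes matrices, and which quantity determines the optimal count for general symmetric positive definite matrices.
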